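# The highly adaptive lasso does not adapt to interactions: sharp rates for step functions under random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The highly adaptive lasso (HAL) fits an $\ell_1$-penalized combination of indicator functions whose thresholds, or knots, are placed at the observations. In dimension one, and for related estimators on lattices, step functions are known to be estimated at a nearly parametric rate. We settle whether this holds under multivariate random design: HAL attains the rate $1/n$, up to logarithms, if and only if the step function is additive. For the conjunction of two thresholds, its squared error under the best tuning is $n^{-2/3}$ up to logarithms, which is the minimax rate over all functions of bounded Hardy–Krause variation. The cause is the choice of knots. We prove an oracle inequality showing that the full grid of observed coordinates gives a nearly parametric rate for every step function. We also determine the trade-off in between. For interactions of order $D$, any improvement on the exponent $2/3$ requires more than $n^{2D/3}$ knots, and the parametric exponent requires $n^{D-o(1)}$.

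*Keywords.* Adaptation; Decision trees; Hardy–Krause variation; Highly adaptive lasso; Lower bounds; Oracle inequality

## 1 Introduction

Many risk rules used in medicine are conjunctions of thresholds. Hy's law, for example, signals possible drug-induced liver injury when aminotransferase exceeds three times its normal limit and bilirubin exceeds twice its normal limit. Neither measurement triggers the rule alone. When such a rule is learned from data, its form is unknown, so one uses a flexible method and hopes that it benefits from the simplicity of the truth.

The highly adaptive lasso (Benkeser and van der Laan, 2016) looks well suited to this task, since its basis functions are themselves conjunctions of thresholds. It is a standard nuisance estimator in targeted learning (van der Laan, 2017), and its penalty is closely related to the $\ell_1$ penalty of XGBoost (Ki and Guntuboyina, 2026).

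**The adaptation problem.** The penalty of HAL is the Hardy–Krause variation. Over a ball of this variation, the minimax squared error is $n^{-2/3}$ up to logarithms, and least squares attains it (Bibaut and van der Laan, 2019; Fang, Guntuboyina and Sen, 2021; Ki and Guntuboyina, 2026). A step function has finitely many parameters, so one would like an error close to $1/n$. In dimension one, total variation regularization achieves this (Dalalyan, Hebiri and Lederer, 2017; Guntuboyina et al., 2020).

Fang, Guntuboyina and Sen (2021) raised the multivariate question. They proved a nearly parametric rate on a lattice for a single orthant indicator and left general step functions open. Ortelli and van de Geer (2020, 2021) treated several jumps, again on a lattice, with a separate Vitali penalty for each ANOVA margin. To our knowledge, neither an adaptive rate nor an obstruction to one was known under multivariate random design, where HAL is used.

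**General framework.** Fix $d\ge2$. We observe
$$Y_i=f^\star(X_i)+\xi_i,\qquad i=1,\dots,n.$$
The $X_i$ are i.i.d. on $[0,1)^d$ with a density $p$ satisfying $0<p_0\le p\le p_1$. The $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and are independent of the $X_i$.

**The choice of knots.** Exact minimization over functions of bounded variation uses the grid formed by all observed coordinates, which has about $n^d$ points. HAL uses only the observations and their coordinate projections, which give $O(n)$ knots. On a lattice the two sets coincide, so lattice results cannot distinguish them. Work on reduced dictionaries has focused on worst-case rates and computation (Schuler, Li and van der Laan, 2022; García Meixide et al., 2026; Weng and Qiu, 2026).

**Main contribution.** We show that HAL adapts to a step function exactly when that function is additive. A single pairwise interaction forces the rate $n^{-2/3}$ at every value of the tuning parameter. In contrast, the full grid adapts to all step functions, and we find the number of knots needed for each intermediate rate.

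Lower bounds valid for every tuning of the lasso are known for specially constructed designs (Zhang, Wainwright and Jordan, 2017). Our main lower bound holds for one fixed function and uniformly distributed covariates.

**Organization of the paper.** Section 2 defines the estimators, and Section 3 states the results. Section 4 compares the knot sets on an example, and Section 5 concludes. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product. This norm is equivalent to that of $L^2(p)$. The empirical versions are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$, and $\|u\|_{1,n}=n^{-1}\sum_i|u(X_i)|$.

Put $L=\log n$. The relation $A\lesssim B$ **hides logarithms**: it means $A\le L^CB$ for some constant $C$ and all large $n$. In Theorem 1 and Appendix A, constants depend only on $d,p_0,p_1$. Elsewhere they may also depend on $\sigma$ and the other fixed quantities in the statement. "With high probability" means with probability tending to one.

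## 2 Model and method

### 2.1 Step functions

For $t\in[0,1)^d$, let $\phi_t(x)=\mathbf 1\{x_j\ge t_j\text{ for all }j\}$. A *step function* is a finite sum
$$f=\beta_0+\sum_{t\ne0}\beta_t\phi_t .$$
This representation is unique, and $V(f)=\sum_{t\neq0}|\beta_t|$ is the Hardy–Krause variation anchored at the origin. Decision trees and their finite sums are step functions.

A point $t\neq0$ with $\beta_t\ne0$ is a *corner*. Its *order* is its number of nonzero coordinates. A step function is additive exactly when all its corners have order one.

To measure the separation of corners $t_1,\dots,t_s$, choose widths $0<w_{j,k}\le1-t_{j,k}$ such that the boxes
$$\{t\in[0,1)^d:\ |t_k-t_{j,k}|<w_{j,k}\text{ for all }k\},\qquad j=1,\dots,s,$$
are disjoint and exclude the origin. Such widths always exist. We call
$$\Gamma=\sum_{j=1}^s\prod_{k=1}^d w_{j,k}^{-1}\ \ge s$$
a *separation cost* of $f$.

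### 2.2 Knots

For a finite set $\mathcal T\subset[0,1)^d\setminus\{0\}$, let $\mathcal F(\mathcal T)$ be the space of step functions with corners in $\mathcal T$. For $S\subset\{1,\dots,d\}$, let $X_{i,S}$ be $X_i$ with the coordinates outside $S$ set to zero. The data knots and the full grid are
$$\mathcal T_{\rm data}=\{X_{i,S}:i\le n,\ S\ne\varnothing\},\qquad
\mathcal T_{\rm grid}=\prod_{k=1}^d\{0,X_{1k},\dots,X_{nk}\}\setminus\{0\}.$$

We say that $\mathcal T$ *represents* $f_0$ if some $f\in\mathcal F(\mathcal T)$ agrees with $f_0$ on the sample and has $V(f)\le V(f_0)$.

The set $\mathcal T_{\rm grid}$ represents every step function. Indeed, we can round each nonzero threshold up to the next observed value and discard terms that vanish on the sample. In the same way, $\mathcal T_{\rm data}$ represents every additive step function.

### 2.3 Estimation procedure

For $\lambda\ge0$, consider
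$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F(\mathcal T)}\Big\{\tfrac12\|Y-f\|_n^2+\lambda V(f)\Big\}.\tag{1}$$
HAL is the case $\mathcal T=\mathcal T_{\rm data}$. All results apply to every solution of (1). By Lagrange duality, least squares under a constraint on $V(f)$ also solves (1) for some $\lambda\ge0$.

## 3 Theoretical guarantees

### 3.1 Oracle inequality

**Theorem 1.** *There is a constant $C$ such that, for $n\geq C$, the following holds with probability at least $1-C/n$, simultaneously for all $f^\star$, $\mathcal T$, $f_0$ and $\lambda$. Suppose that $\mathcal T$ represents a step function $f_0$ with $s\ge1$ corners and separation cost $\Gamma\le n/L^C$. If*
$$\lambda\ge\sigma L^C(s/\Gamma)^{1/4}n^{-1/2},$$
*then*
$$\|\hat f-f^\star\|_n^2\lesssim\|f_0-f^\star\|_n^2+\lambda^2\Gamma+\frac{V(f_0)^2}{n}.\tag{2}$$
*If also $\|f_0-f^\star\|_n^2+V(f_0)^2/n\le n\lambda^2$, then $\|\hat f-f_0\|^2$ satisfies the same bound.*

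The proof is in Appendix A. With the full grid and $\lambda=\sigma L^Cn^{-1/2}$, every fixed nonconstant step function is estimated with squared error $\lesssim1/n$. This tuning uses no information about the corners.

If the corners are evenly separated, so that $\Gamma=O(s^2)$, the smallest permitted $\lambda$ gives
$$\|\hat f-f^\star\|_n^2\lesssim\frac{\sigma^2s^{3/2}+V(f^\star)^2}{n}.$$
For comparison, Ortelli and van de Geer (2021, Theorem 3.1) obtain $s^{2-1/d}/n$ for their lattice estimator when the jumps form a regular grid.

### 3.2 Rates with data knots

We now state the main result.

**Theorem 2.** *Let $f^\star$ be a fixed nonconstant step function and let $\mathcal T=\mathcal T_{\rm data}$. With high probability, the following statements hold for both losses $\|\hat f-f^\star\|_n^2$ and $\|\hat f-f^\star\|^2$.*

*(a) If $f^\star$ has a corner of order two, the loss is $\gtrsim n^{-2/3}$ simultaneously for all $\lambda\ge0$. If no corner has higher order, then $\lambda=\sigma L^Cn^{-2/3}$ gives loss $\lesssim n^{-2/3}$.*

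*(b) If $f^\star$ has a corner of order $D\ge3$, the loss is $\gtrsim n^{-1+1/(2D)}$ simultaneously for all $\lambda\ge0$.*

*(c) If $f^\star$ is additive, then $\lambda=\sigma L^Cn^{-1/2}$ gives loss $\lesssim1/n$.*

*Here $C$ is a sufficiently large constant.*

The proof is in Appendix B. Since the lower bounds are simultaneous in $\lambda$, they cover cross-validation, the constrained estimator, and tuning by an oracle that knows $f^\star$.

The data knots can reproduce any vector of values on the sample. What limits HAL is the variation it must spend to imitate a missing corner. We show that a unit corner of order two can be approximated to squared error about $n^{-2/3}$ with variation $5$, whereas any substantially better approximation needs variation at least $7-o(1)$.

The estimator pays for these two extra units only if $\lambda\lesssim n^{-2/3}$. At such a small penalty, it fits enough noise to incur squared error $\gtrsim n^{-2/3}$.

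### 3.3 The number of knots

One may try to restore adaptation by adding knots. Fix $2\le D\le d$ and $1<\gamma<D$, and put
$$Q=[1/4,3/4]^D\times\{0\}^{d-D},\qquad \alpha=\max\{2/3,\ \gamma/D\}.$$

**Theorem 3.** *(a) Let $\mathcal T\supset\mathcal T_{\rm data}$ be any set of at most $n^\gamma$ knots computed from the covariates. With high probability there is $\tau\in Q$, determined by $\mathcal T$, such that for $f^\star=\phi_\tau$ and all $\lambda\ge0$,*
$$\|\hat f-f^\star\|_n^2\gtrsim n^{-\alpha}.$$
*The same bound holds for $\|\hat f-f^\star\|^2$ whenever $V(\hat f)\le\sqrt n$.*

*(b) If $\gamma\ge2D/3$, there is such a set $\mathcal T$ for which $\lambda=\sigma L^Cn^{-1/2}$ makes both losses $\lesssim n^{-\alpha}$ with high probability. This holds uniformly over $f^\star=\phi_\tau$ with $\tau\in Q$. It also holds for every fixed nonconstant step function whose corners have order at most $D$.*

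The proof is in Appendix B. The corner in part (a) is the least favourable one for the given knots, whereas Theorem 2 concerns every fixed corner.

## 4 Performance comparison

Consider $d=2$ and the rule $f^\star(x)=\mathbf 1\{x_1\ge\tau_1,\ x_2\ge\tau_2\}$, with $\tau\in Q$. The theorems give the following squared errors under the best tuning, up to logarithms. The two middle rows concern the empirical loss at the least favourable $\tau$.

| Knot set | Number of knots | Squared error |
|---|---|---|
| Data knots | $3n$ | $n^{-2/3}$ |
| Any enlargement | $n^\gamma$, $1<\gamma\le4/3$ | at least $n^{-2/3}$ |
| Best enlargement | $n^\gamma$, $4/3\le\gamma<2$ | $n^{-\gamma/2}$ |
| Full grid | $(n+1)^2-1$ | $n^{-1}$ |

A reduced dictionary can therefore meet the benchmark $n^{-2/3}$ on this rule and still lose a factor of about $n^{1/3}$ against the exact minimizer.

## 5 Conclusion

Under random design, the Hardy–Krause penalty adapts to all step functions, but HAL adapts only to additive ones. Recovering the parametric exponent for interactions of order $D$ takes $n^{D-o(1)}$ knots if they are added without looking at the responses.

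We have not optimized the logarithms or shown that the dependence on $s$ in Theorem 1 is best possible. When $f^\star$ has corners of order three or more, Theorem 2 rules out adaptation without giving a matching upper bound. Refitted estimators and knots selected from the responses are outside the scope of the lower bounds.

## Appendix A. Proof of Theorem 1

### A.1 Preliminary results

**Test functions.** Write a step function as $f_\nu=\int\phi_t\,d\nu(t)$, where $\nu$ is a finitely supported signed measure whose atom at $0$ is the intercept.

A *test function* is a finite sum of products $\prod_kg_k(t_k)$, with each $g_k$ Lipschitz and $g_k(1)=0$. Put $\|g\|_*=\|\partial_1\cdots\partial_dg\|$. Since $g(t)=(-1)^d\langle\partial_1\cdots\partial_dg,\phi_t\rangle$, we have
$$\Big|\int g\,d\nu\Big|\le\|g\|_*\|f_\nu\|.\tag{3}$$

**Basic inequality.** Suppose that $\mathcal T$ represents $f_0$. Put $u=\hat f-f_0$ and $\Delta=\|f_0-f^\star\|_n$. Comparing objective values in (1), and using $\|u\|_n^2\le2\|\hat f-f^\star\|_n^2+2\Delta^2$, gives
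$$\tfrac14\|u\|_n^2+\lambda\{V(\hat f)-V(f_0)\}\le\Delta^2+\langle\xi,u\rangle_n.\tag{4}$$

**Haar functions.** Let $(e_R)$ be the orthonormal tensor Haar basis. We also write $R$ for the supporting box and $|R|$ for its volume. The *shape* of $e_R$ specifies, in each coordinate, either the constant function or a wavelet level.

The boxes of one shape tile the cube, and at most $2^d(k+1)^{d-1}$ shapes have volume $2^{-k}$. Direct integration gives
$$|\langle\phi_t,e_R\rangle|\le|R|^{1/2}\mathbf 1\{t\in R\}.\tag{5}$$
Let $\mathcal R$ index the basis functions with $|R|\ge L^{d+1}/n$. It contains $O(L^d)$ shapes.

### A.2 Lemmas

**Lemma 1.** *With probability at least $1-C/n$, every step function $u$ satisfies*
$$\|u\|\lesssim\|u\|_n+\frac{V(u)}{\sqrt n},\qquad
\|u\|_n\lesssim\|u\|+\frac{V(u)}{\sqrt n},\qquad
\|u\|_{1,n}\lesssim\|u\|+\frac{V(u)}n,\tag{6}$$
$$|\langle\xi,u\rangle_n|\lesssim\frac\sigma{\sqrt n}\sum_{R\in\mathcal R}|\langle u,e_R\rangle|+\frac{\sigma V(u)}n,\tag{7}$$
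*and, for all $1\le N\le\sqrt n$,*
$$|\langle\xi,u\rangle_n|\lesssim\sigma\sqrt{N/n}\,\|u\|_n+\frac{\sigma V(u)}{\sqrt{nN}}.\tag{8}$$

**Lemma 2.** *Given points $t_1,\dots,t_s\in[0,1)^d$ with $s\ge1$, put $\delta(t)=\min_j\|t-t_j\|_\infty$. For every step function $u=f_\nu$ and every $N\ge1$,*
$$\sum_{R\in\mathcal R}|\langle u,e_R\rangle|\lesssim\sqrt{sN}\,\|u\|+N^{-1/2}\int_{t\ne0}\sqrt{\delta(t)}\,d|\nu|(t).$$

### A.3 Proof of the theorem

We use the projection idea of Dalalyan, Hebiri and Lederer (2017), together with an interpolating function with a square-root profile, as in Ortelli and van de Geer (2020, 2021).

Work on the event of Lemma 1. Let $t_j$ and $a_j$ be the corners and coefficients of $f_0$, and write $\hat f=f_{\hat\nu}$. With $u$ and $\Delta$ as in (4), set
$$Z=V(\hat f)-V(f_0),\qquad W=\int_{t\ne0}\sqrt\delta\,d|\hat\nu|,\qquad
T=\sqrt\Gamma\Big(\|u\|_n+\frac{V(\hat f)+V(f_0)}{\sqrt n}\Big).$$

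**Bound for the penalty.** Let $\omega(z)=(1-\min\{\sqrt z,z\sqrt n\})_+$ and define
$$q(t)=\sum_{j=1}^s\operatorname{sign}(a_j)\prod_{k=1}^d\omega\big(|t_k-t_{j,k}|/w_{j,k}\big).$$
The summands live on disjoint boxes, and $\int_0^1(\omega')^2=1+L/4$. Hence $q$ is a test function with
$$q(0)=0,\qquad q(t_j)=\operatorname{sign}(a_j),\qquad\|q\|_*^2\lesssim\Gamma.$$
Since all widths are at most one, we also have $1-|q|\ge\sqrt\delta-n^{-1/2}$. By (3),
$$V(\hat f)\ge\int_{t\ne0}(1-|q|)\,d|\hat\nu|+\int q\,d\hat\nu
\ge W-\frac{V(\hat f)}{\sqrt n}+V(f_0)-\|q\|_*\|u\|.$$
Using (6), we obtain, for a fixed power $\Lambda$ of $L$,
$$0\le W\le Z+\Lambda T,\qquad\text{and hence}\qquad |Z|\le Z+2\Lambda T.\tag{9}$$

**Bound for the noise.** Apply (7) and Lemma 2 with $N=\sqrt{\Gamma/s}$. The integral in Lemma 2 equals $W$, because $\delta$ vanishes at the corners of $f_0$. Therefore
$$|\langle\xi,u\rangle_n|\lesssim\frac\sigma{\sqrt{nN}}\Big(\sqrt\Gamma\|u\|+W+\sqrt{N/n}\,V(u)\Big)\lesssim\frac{\sigma(W+T)}{\sqrt{nN}}.$$
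For $C$ large enough, the assumption on $\lambda$ gives $|\langle\xi,u\rangle_n|\le\lambda(W+T)/4$.

**Conclusion.** Combining this with (4) and (9) yields
$$\|u\|_n^2+\lambda|Z|\lesssim\Delta^2+\lambda T
\le\Delta^2+\lambda\sqrt\Gamma\|u\|_n+\lambda\sqrt{\Gamma/n}\,\{|Z|+2V(f_0)\}.$$
The hidden power of $L$ does not depend on $C$. Since $\Gamma\le n/L^C$, the term in $|Z|$ can be absorbed on the left. Young's inequality then gives
$$\|u\|_n^2+\lambda|Z|\lesssim\mathcal E,$$
where $\mathcal E$ is the right-hand side of (2). This proves (2).

Under the additional condition, $\mathcal E\le2n\lambda^2$. Thus $|Z|/\sqrt n\lesssim\mathcal E/(\lambda\sqrt n)\lesssim\sqrt{\mathcal E}$, and (6) gives $\|u\|^2\lesssim\mathcal E$. $\square$

### A.4 Proofs of the lemmas

**Proof of Lemma 1.** Let $\Pi$ be the $L^2$ projection onto the span of $\{e_R:R\in\mathcal R\}$. A shape of volume $v$ contributes $1/v$ to $\sum_Re_R(x)^2$. Hence
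$$\sum_{R\in\mathcal R}e_R(x)^2=|\mathcal R|=O(n/L^2).$$

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Consider a sum of independent positive semidefinite $m\times m$ matrices of norm at most $B$, whose expectation has spectrum in $[p_0,p_1]$. The sum has spectrum in $[p_0/2,2p_1]$, except with probability at most $2me^{-p_0/(8B)}$.

For the empirical Gram matrix of $(e_R)_{R\in\mathcal R}$, we have $B=O(L^{-2})$. Thus $\|\cdot\|_n$ and $\|\cdot\|$ are equivalent on the range of $\Pi$, except with probability $O(1/n)$.

Put $z_t=\phi_t-\Pi\phi_t$. By (5), both $\|z_t\|^2$ and $\int|z_t|$ are at most the sum of the volumes of the omitted shapes, which is $\lesssim1/n$. Each retained shape contributes at most one to $|\Pi\phi_t|$, so $\|z_t\|_\infty\lesssim1$. Bernstein's inequality and a union bound give, with probability $1-O(1/n)$,
$$\sum_{i=1}^n|z_t(X_i)|\lesssim1\tag{10}$$
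for all $t$ on the grid of mesh $n^{-4}$.

To extend (10) to every $t$, round $t$ down to a grid point $t'$. With probability $1-O(n^{-2})$, no two observations are within $n^{-4}$ in any coordinate. Then $\phi_t-\phi_{t'}$ is nonzero at no more than $d$ observations. Moreover,
$$\|\Pi(\phi_t-\phi_{t'})\|_\infty\le|\mathcal R|^{1/2}\|\phi_t-\phi_{t'}\|=O(n^{-3/2}).$$
So (10) holds uniformly in $t$.

For $u=f_\nu$, we have $u-\Pi u=\int_{t\ne0}z_t\,d\nu(t)$. Its norms $\|\cdot\|$ and $\|\cdot\|_n$ are therefore $\lesssim V(u)/\sqrt n$, and its norm $\|\cdot\|_{1,n}$ is $\lesssim V(u)/n$. This proves (6).

Gaussian tail bounds give $\max_i|\xi_i|\lesssim\sigma$ and $\max_{R\in\mathcal R}|\langle\xi,e_R\rangle_n|\lesssim\sigma/\sqrt n$, with probability $1-O(1/n)$. Applying these to $u-\Pi u$ and $\Pi u$ respectively proves (7).

Finally, split the sum in (7) at volume $1/N$. There are $\lesssim N$ larger boxes, and they contribute $\lesssim\sqrt N\|u\|$. By (5), the others contribute $\lesssim V(u)/\sqrt N$. Now (6) and $N\le\sqrt n$ give (8). $\square$

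**Proof of Lemma 2.** Call $R$ *near* if it contains a point $t$ with $\delta(t)\le N|R|$. Fix a shape with side lengths $l_1,\dots,l_d$ and volume $v$, and put $z=\min\{Nv,1\}$. The number of its boxes within distance $z$ of a given $t_j$ is at most
$$\prod_k(2+2z/l_k)\le4^d\prod_k\max\{1,z/l_k\}\le4^d\max\{1,z/v\}\le4^dN.$$
Thus $\mathcal R$ has $\lesssim sN$ near boxes. By Cauchy–Schwarz, they contribute $\lesssim\sqrt{sN}\|u\|$.

The box of the constant function is near, so the intercept does not affect the remaining coefficients. Each remaining box satisfies $|R|^{1/2}\le\sqrt{\delta(t)/N}$ for all $t\in R$. Apply (5) and sum over the boxes of each shape, then over the $O(L^d)$ shapes. $\square$

## Appendix B. Proofs of Theorems 2 and 3

### B.1 Preliminary results

For a corner $\tau$ of $f^\star$, fix a *cutoff*
$$\psi(t)=\prod_k\psi_k(t_k),\qquad\psi_k(z)=(1-|z-\tau_k|/w)_+.$$
Choose the constant $w>0$ so that $\psi_k(1)=0$ for all $k$, $\psi_k(0)=0$ whenever $\tau_k>0$, and $\psi$ vanishes at the other corners. For $f^\star=\phi_\tau$ with $\tau\in Q$, take $w=1/4$.

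The operator $F\mapsto\psi_kF-\int_0^{\,\cdot}\psi_k'F$ is bounded on $L^2[0,1]$. It sends $\mathbf 1\{\cdot\ge z\}$ to $\psi_k(z)\mathbf 1\{\cdot\ge z\}$. Taking tensor products gives
$$\|f_{\psi\nu}\|\le(1+1/w)^d\|f_\nu\|.\tag{11}$$

Let $b_\rho$ be the trapezoid that equals one on $[-\rho,\rho]$, vanishes outside $(-2\rho,2\rho)$, and is linear in between. It is nondecreasing in $\rho$, and $\int(b_\rho')^2=2/\rho$.

### B.2 Lemmas

The first lemma is an oracle inequality that needs no separation.

**Lemma 3.** *On the event of Lemma 1, let $1\le N\le\sqrt n$ and $\lambda\ge\sigma L^C/\sqrt{nN}$, with $C$ sufficiently large. For every $f_0\in\mathcal F(\mathcal T)$,*
$$\|\hat f-f^\star\|_n^2+\lambda V(\hat f)\lesssim\|f_0-f^\star\|_n^2+\lambda V(f_0)+\sigma^2N/n.$$

The next lemma turns a gap in the cost of a corner into a lower bound for every tuning.

**Lemma 4.** *Let $\mathcal T\supset\mathcal T_{\rm data}$, and let $\tau$ be a corner of $f^\star$ with coefficient $a$ and cutoff $\psi$. Fix $0<\kappa<\kappa'$ and $c>0$. Let $r\in[n^{-1/3},1]$ and $E\ge1$ be deterministic sequences such that*
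$$\varepsilon:=\min\{E^{-1},(nr)^{-1/2}\}\ge n^{-1/2+c}.$$
*Suppose that, with high probability, there exist:*

1. *$f_0\in\mathcal F(\mathcal T)$ with $V(f_0)\lesssim1$ and $\|f_0-f^\star\|\lesssim n^{-1/4}$;*
2. *$f_1\in\mathcal F(\mathcal T)$ with $V(f_1)\le\kappa$ and $\|f_1-\phi_\tau\|\lesssim r$;*
3. *a function $g$ with $g(\tau)=\kappa'$ and $|g|\le1$ at all knots where $\psi>0$, such that $g\psi$ is a test function with $\|g\psi\|_*\lesssim E$.*

*Then, with high probability and simultaneously for all $\lambda\ge0$, the error $h=\hat f-f^\star$ satisfies*
$$\|h\|_n\gtrsim\varepsilon\qquad\text{and}\qquad\|h\|+V(h)/n\gtrsim\varepsilon.\tag{12}$$
*The function $f^\star$ may depend on $n$ and the covariates, provided that $a$, $V(f^\star)$ and $w$ are fixed.*

The two central constructions provide $\kappa=5$ and $\kappa'=7$ at the same scale.

**Lemma 5.** *Let $\tau$ be a fixed point of order two. With high probability, some $f_1\in\mathcal F(\mathcal T_{\rm data})$ has $V(f_1)\le5$ and $\|f_1-\phi_\tau\|\lesssim n^{-1/3}$.*

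**Lemma 6.** *Let $\tau$ be a fixed corner of order two. With high probability, condition 3 of Lemma 4 holds for $\mathcal T_{\rm data}$ with $\kappa'=7$ and $E=n^{1/3}$.*

A simpler pair of constructions works for any knot set.

**Lemma 7.** *Suppose that $\rho=\min_{t\in\mathcal T}\|t-\tau\|_\infty>0$. There is $f_1\in\mathcal F(\mathcal T)$ with $V(f_1)=1$ and $\|f_1-\phi_\tau\|\le\sqrt{d\rho}$. Moreover, condition 3 of Lemma 4 holds with $\kappa'=d/(d-1)$ and $\|g\psi\|_*=O(\rho^{-1/2})$.*

The last lemma supplies condition 1 and the passage to population loss.

**Lemma 8.** *Let $f^\star$ be a fixed step function. With high probability, condition 1 of Lemma 4 holds for $\mathcal T_{\rm data}$, and*
$$V(f)\lesssim n\|f-f^\star\|+1\qquad\text{for all }f\in\mathcal F(\mathcal T_{\rm data}).\tag{13}$$

### B.3 Proof of Theorem 2

**Part (a).** By Lemmas 5, 6 and 8, we can apply Lemma 4 with $r=n^{-1/3}$ and $E=n^{1/3}$. Then $\varepsilon=n^{-1/3}$, which gives the empirical lower bound. By (13), $\|h\|+V(h)/n\lesssim\|h\|+1/n$. The second inequality in (12) therefore gives the population lower bound.

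For the upper bound, replace each corner of order two by its approximation from Lemma 5. Move each corner of order one to the nearest knot on its axis, which is at distance $\lesssim1/n$ with high probability. The resulting $f_0$ satisfies $V(f_0)\le5V(f^\star)$ and $\|f_0-f^\star\|\lesssim n^{-1/3}$.

By (6) and Lemma 3 with $N=n^{1/3}$, we get $\|h\|_n^2\lesssim n^{-2/3}$ and $V(\hat f)\lesssim1$. Another use of (6) bounds $\|h\|^2$.

**Part (b).** Let $\tau$ have order $D$, and let $\rho$ be its distance to the knots. The density bounds imply that, with high probability,
$$n^{-1/D}/L\le\rho\le Ln^{-1/D}.$$
By Lemmas 7 and 8, Lemma 4 applies with $r=n^{-1/(2D)}$ and $E=n^{1/(2D)}$. Then $\varepsilon^2=n^{-1+1/(2D)}$. The population bound follows from (13) as before.

**Part (c).** The data knots represent $f^\star$, so Theorem 1 applies with $f_0=f^\star$. $\square$

### B.4 Proof of Theorem 3

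**Part (a).** Put $\rho=n^{-\alpha}/8$. The cubes of radius $\rho$ around the knots cover a subset of $Q$ whose $D$-dimensional volume is at most
$$n^\gamma(2\rho)^D\le4^{-D}<2^{-D}.$$
Thus some point of $Q$ is farther than $\rho$ from $\mathcal T$. With high probability, $Q$ also contains a data knot. By continuity, some $\tau\in Q$ is at distance exactly $\rho$ from $\mathcal T$.

Apply Lemmas 7 and 4 with $f_0=f_1$, $r=n^{-1/3}$ and $E=n^{\alpha/2}$. Then $\varepsilon=n^{-\alpha/2}$, and both assertions follow from (12), since $\alpha<1$.

**Part (b).** Add all points of order at most $D$ whose coordinates are multiples of $1/m$, where $m=\lfloor c\,n^{\gamma/D}\rfloor$. For small $c$ and large $n$, there are at most $n^\gamma$ knots in total.

Round the corners of $f^\star$ down to this grid to obtain $f_0$. Then $\|f_0-f^\star\|^2\le dV(f^\star)^2/m$, and the separation cost stays bounded, uniformly over $\tau\in Q$. Theorem 1 and (6) give the result. $\square$

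### B.5 Proofs of the lemmas

**Proof of Lemma 3.** Insert (8) in (4). The term in $V(u)$ is at most $\lambda\{V(\hat f)+V(f_0)\}/2$. Young's inequality absorbs the term in $\|u\|_n$. $\square$

**Proof of Lemma 4.** Work on the event of Lemma 1. Put $\theta=L^{-M}$, where $M$ will be a large constant. No hidden power of $L$ below depends on $M$.

Suppose that, for some $\lambda$ and some solution, one of the two left-hand sides in (12) is at most $\theta\varepsilon$. By (6) or Cauchy–Schwarz,
$$\|h\|_{1,n}\le\eta:=L^{C}\theta\varepsilon$$
for a fixed $C$. We derive a contradiction in three steps.

*Step 1: the penalty cannot be small.* Let $k=\lceil16n\eta^2/\sigma^2\rceil$. Since $n^{-1/2+c}\le\varepsilon\le n^{-1/3}$, we have $k\to\infty$ and $k=o(n)$. Sort the observations by their first coordinate and split them into $k$ consecutive groups $G$, each of size at least $n/(2k)$.

On the sample, each group indicator is a basis function of order one or the difference of two. The optimality conditions for (1) give $|\langle\xi-h,\phi_t\rangle_n|\le\lambda$ at every knot. Therefore
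$$\frac1n\sum_G\Big|\sum_{i\in G}\xi_i\Big|\le2\lambda k+\|h\|_{1,n}.$$
Given the covariates, the left-hand side has mean at least $\sigma\sqrt{k/(\pi n)}$ and variance at most $\sigma^2/n$. With high probability it is at least $(\sigma/2)\sqrt{k/n}\ge2\eta$. This event depends on neither $\lambda$ nor $f^\star$. On it,
$$\lambda\ge\frac\eta{2k}\gtrsim\frac1{\theta n\varepsilon}.\tag{14}$$

*Step 2: both errors are small.* Set $N=n\varepsilon^2\in[1,\sqrt n]$. For $M$ large, (14) permits the use of Lemma 3. Condition 1 and (6) give
$$V(\hat f)\lesssim1+\frac{n^{-1/2}+\varepsilon^2}{\lambda}\lesssim\theta\varepsilon\sqrt n.$$
One of $\|h\|$ and $\|h\|_n$ is at most $\theta\varepsilon$. By (6), both are therefore $\lesssim\theta\varepsilon$.

*Step 3: a cheaper corner improves the objective.* Write $\hat f=f_{\hat\nu}$ and $f^\star=f_{\nu^\star}$, and put $m=\int\psi\,d|\hat\nu|$. Condition 3 and (3) give
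$$m\ge\Big|\int g\psi\,d\hat\nu\Big|\ge\kappa'|a|-\|g\psi\|_*\|h\|.$$
Since $E\varepsilon\le1$, it follows that
$$\kappa'|a|-m\lesssim\theta.\tag{15}$$

Consider the competitor $f=f_{(1-\psi)\hat\nu}+af_1\in\mathcal F(\mathcal T)$. It satisfies $V(\hat f)-V(f)\ge m-\kappa|a|$. The difference
$$u=\hat f-f=f_{\psi\hat\nu}-af_1=f_{\psi(\hat\nu-\nu^\star)}+a(\phi_\tau-f_1)$$
has $V(u)\le m+\kappa|a|$. By (11) and $\varepsilon\le r$, we have $\|u\|\lesssim r$. Hence $\|u\|_n\lesssim r(1+m)$ by (6).

The variational inequality for (1), followed by (8) with $N=n\varepsilon^2$, gives
$$\lambda(m-\kappa|a|)\le\langle\xi-h,u\rangle_n
\lesssim\varepsilon\|u\|_n+\frac{V(u)}{n\varepsilon}
\lesssim\frac{1+m}{n\varepsilon}.$$
The last step uses $n\varepsilon^2r\le1$. By (14),
$$m-\kappa|a|\lesssim\theta(1+m).\tag{16}$$
Choose $M$ larger than all the hidden powers of $L$. Then (15) gives $m\ge\kappa'|a|-o(1)$, while (16) gives $m\le\kappa|a|+o(1)$. This contradicts $\kappa<\kappa'$. $\square$

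**Proof of Lemma 5.** Use only knots with the same two nonzero coordinates as $\tau$, and translate $\tau$ to $(0,0)$. We build chains of five observations in which consecutive points nearly share a coordinate, and then average over the chains.

Let $K=\lfloor(n/L^2)^{1/9}\rfloor$. A *fine interval* is an interval $[(j-1)K^{-5},jK^{-5})$ with $1\le j\le K^3$. Let $\mathcal J$ be the first $K$ fine intervals, which tile $[0,K^{-4})$. Take five disjoint groups of $n'=\lfloor n/5\rfloor$ observations. Note that $n'K^{-9}\ge L^2/6$ for large $n$.

*End points.* With high probability, group 1 has a point in each box
$$[0,K^{-6})\times[(j-1)K^{-3},jK^{-3}),\qquad j=1,\dots,K,$$
because each box has area $K^{-9}$. Select one point per box. Their ordinates lie in a family $\mathcal I$ of $K$ distinct fine intervals.

Symmetrically, select $K$ points of group 5 with ordinates in $[0,K^{-6})$ and abscissae in a family $\mathcal I'$ of $K$ distinct fine intervals.

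*Matchings.* Fix $K$ fine intervals on each axis. We claim that, with high probability, an independent group contains $K$ points that use each of these intervals exactly once.

If not, Hall's theorem gives $i$ intervals on one axis and $K+1-i$ on the other whose product contains no point of the group. A union bound, with $j=\min\{i,K+1-i\}$, bounds the probability of this by
$$2\sum_{j\ge1}K^{2j}\exp\big(-p_0n'K^{-10}\,jK/2\big)=o(1).$$

Apply the claim to groups 2, 3 and 4, with the pairs of families $(\mathcal J,\mathcal I)$, $(\mathcal J,\mathcal J)$ and $(\mathcal I',\mathcal J)$ respectively. Following the matchings gives $K$ disjoint chains $P_1,\dots,P_5$. If coordinates are rounded down to multiples of $K^{-5}$, each chain takes the form
$$(0,y),\quad(x,y),\quad(x,y'),\quad(x',y'),\quad(x',0),$$
with $0\le x,y'<K^{-4}$ and $0\le x',y<K^{-2}$. Define
$$f_1=\frac1K\sum_{\rm chains}\big(\phi_{P_1}-\phi_{P_2}+\phi_{P_3}-\phi_{P_4}+\phi_{P_5}\big).$$
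Clearly $V(f_1)\le5$.

*Approximation error.* Round one coordinate of one group at a time, for ten operations in total.

Rounding the abscissae of group 1 or the ordinates of group 5 changes the function by at most one, on a strip of area at most $K^{-6}$. Each other operation changes it by at most $1/K$, on $K$ disjoint strips of area at most $K^{-5}$ each. Every operation therefore has $L^2$ norm at most $K^{-3}$.

Put $H_z=\mathbf 1\{\cdot\ge z\}$. The alternating sum of a rounded chain differs from $\phi_\tau=H_0\otimes H_0$ by
$$(H_0-H_x)\otimes(H_y-H_0)+(H_x-H_{x'})\otimes(H_{y'}-H_0).$$
Each term is, up to sign, the indicator of a rectangle of area at most $K^{-6}$. Altogether,
$$\|f_1-\phi_\tau\|\le12K^{-3}\lesssim n^{-1/3}.\qquad\square$$

**Proof of Lemma 6.** Let $(x,y)\in[-1,1]^2$ be the offsets from $\tau$ in its two nonzero coordinates, and let $(x_i,y_i)$ be the offsets of $X_i$. Every knot with $\psi>0$ has offsets $(x_i,y_i)$ for some $i$. It is therefore enough to construct $g(x,y)$ with $|g(x_i,y_i)|\le1$ for all $i$.

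Let $\rho=4^{-J}$, where $J$ is the least integer such that $\rho\le n^{-2/3}/L$.

*Three boxes.* Define
$$B_1=b_\rho(x),\qquad B_2=b_{\sqrt\rho}(x)\,b_{\sqrt\rho}(y),\qquad B_3=b_\rho(y).$$
The set where at least two of these are nonzero has area at most $32\rho^{3/2}=o(1/n)$. With high probability, it contains no observation.

*A cutoff around the boxes.* Put $c_0=b_\rho$ and $c_j=b_{2^j\rho}-b_{2^{j-1}\rho}$ for $1\le j\le2J$. These functions are nonnegative and sum to one on $[-1,1]$. Let
$$\chi(x,y)=\sum_{j=0}^{2J}c_j(x)\,b_{2^{-j}}(y).$$
Then $0\le\chi\le1$, and $\chi$ vanishes outside the set $\mathcal C=\{|xy|\le4\rho\}$, whose area is $O(\rho L)$. Keeping only the terms $j\le k$ shows that $\chi\ge b_{2^k\rho}(x)\,b_{2^{-k}}(y)$. The choices $k=0,J,2J$ give $\chi\ge\max\{B_1,B_2,B_3\}$.

Consequently, the function
$$g_0=1-2\chi+2(B_1+B_2+B_3)$$
lies in $[-1,1]$ at every observation. It equals one outside $\mathcal C$, and $g_0(0,0)=5$.

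*Two additional units.* Let $\ell(y)$ be the piecewise linear interpolant of the values
$$\ell(0)=0,\qquad\ell(y_i)=b_\rho(x_i)\quad\text{for }(x_i,y_i)\in\mathcal C,$$
extended by constants beyond the extreme nodes. Thus $0\le\ell\le1$. Set
$$g=g_0+2\{b_\rho(x)-\ell(y)\}.$$
At an observation in $\mathcal C$, we have $g=g_0$. Outside $\mathcal C$, we have $b_\rho(x)=0$, so $g=1-2\ell\in[-1,1]$. Finally, $g(0,0)=7$.

*Bound for the norm.* Each interpolation interval on which $\ell$ is not constant has an end point $y_i$ with $|x_i|\le2\rho$. Hence
$$\int(\ell')^2\le\sum_{i:\,|x_i|\le2\rho}\Big(\frac1{|y_i|}+\sum_{j\ne i:\,(x_j,y_j)\in\mathcal C}\frac1{|y_i-y_j|}\Big).$$
With high probability all denominators exceed $n^{-4}$, so we may truncate each reciprocal at $n^4$. For every fixed $z$,
$$\mathbb E\big[\mathbf 1\{|x_i|\le2\rho\}\min\{n^4,|y_i-z|^{-1}\}\big]=O(\rho L).$$
By independence, the truncated sum has expectation $O\{n\rho L(1+n\rho L)\}=O(n^{2/3})$. Markov's inequality gives $\int(\ell')^2\lesssim n^{2/3}$ with high probability.

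The function $g$ is a combination, with bounded coefficients, of $O(L)$ products $u(x)v(y)$ with $|u|,|v|\le1$. Each product satisfies
$$\|uv\psi\|_*\le C(1+\|u'\|)(1+\|v'\|).$$
This is $O(\rho^{-1/2})$ for the terms of $g_0$ and for $b_\rho(x)$, and it is $\lesssim n^{1/3}$ for $\ell$. Therefore $\|g\psi\|_*\lesssim n^{1/3}$. $\square$

**Proof of Lemma 7.** Take $f_1=\phi_t$ for a nearest knot $t$, and put
$$g(t)=\frac1{d-1}\sum_{k=1}^db_{\rho/2}(t_k-\tau_k).$$
At every knot, at least one summand vanishes, so $0\le g\le1$ there. At $\tau$, all summands equal one. Each summand, multiplied by $\psi$, has $\|\cdot\|_*$ of order at most $\rho^{-1/2}$. $\square$

**Proof of Lemma 8.** *Approximation.* It suffices to treat a single corner $\tau$, whose nonzero coordinates form the set $S$. We use the truncation of Smolyak (1963).

For $k\in S$ and $j\ge0$, let $U_{k,j}$ be the average of $\mathbf 1\{x_k\ge z\}$ over $z\in[\tau_k,\tau_k+(1-\tau_k)2^{-j}]$. Put $U_{k,-1}=0$. Then $\|U_{k,j}-U_{k,j-1}\|\le2^{(1-j)/2}$, and in $L^2$,
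$$\phi_\tau=\sum_{\mathbf j\in\{0,1,\dots\}^S}\ \prod_{k\in S}(U_{k,j_k}-U_{k,j_k-1}).$$
Keeping only the terms with $\sum_kj_k\le\frac12\log_2n$ causes an error $\lesssim n^{-1/4}$.

After expansion, the retained part is a signed sum of $O(L^d)$ functions. Each is the average of $\phi_t$ over a box $A$ in the coordinate face $S$, with $|S|$-dimensional volume $|A|\ge cn^{-1/2}$. Let $p_S$ be the marginal density on that face, and replace each average by
$$\frac1n\sum_{i=1}^n\frac{\mathbf 1\{X_{i,S}\in A\}}{|A|\,p_S(X_{i,S})}\,\phi_{X_{i,S}}.$$
This replacement is unbiased and has expected variation one. Its mean squared $L^2$ error is at most $(np_0|A|)^{-1}=O(n^{-1/2})$. Markov's inequality gives condition 1.

*Proof of (13).* For each knot $t=X_{i,S}$, put $j=\min S$. Let $g_t$ be the product of the following functions of one variable:

- in coordinate $j$, the tent of height one at $X_{ij}$ that vanishes at and beyond its two neighbours in $\{0,1,X_{1j},\dots,X_{nj}\}$;
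- in each coordinate $k\in S\setminus\{j\}$, the tent of height one at $X_{ik}$ that vanishes at $0$ and $1$;
- in each coordinate $k\notin S$, the function $z\mapsto(1-z/X_{ik})_+$.

Then $g_t(t)=1$, and $g_t$ vanishes at the origin and at every other knot. Almost every point belongs to the supports of at most $2^{d+1}$ of these functions. Moreover,
$$\|g_t\|_*^2\le\Big(\frac1{X_{ij}}+\frac1{1-X_{ij}}+\sum_{i'\ne i}\frac1{|X_{ij}-X_{i'j}|}\Big)\prod_{k\ne j}\Big(\frac1{X_{ik}}+\frac1{1-X_{ik}}\Big).$$
As in Lemma 6, with high probability we may truncate every reciprocal at $n^4$. Since $p\le p_1$, the truncated expression has expectation $O(nL^d)$. Thus $\sum_t\|g_t\|_*^2\lesssim n^2$ with high probability.

For $f\in\mathcal F(\mathcal T_{\rm data})$ with coefficients $\beta_t$, take $g=\sum_t\operatorname{sign}(\beta_t)g_t$. Bounded overlap gives $\|g\|_*\lesssim n$ and $|g|\le2^{d+1}$. Since $g(0)=0$, inequality (3) yields
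$$V(f)=\sum_t\beta_tg(t)\le\|g\|_*\|f-f^\star\|+2^{d+1}V(f^\star).\qquad\square$$
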